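# ORDERED UPWIND METHODS ON DEGENERATE MESHES: CONVERGENCE AND SHARP ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theory for the semi-Lagrangian Ordered Upwind Method (OUM) requires the ratio of the longest mesh edge to the smallest simplex height to stay bounded. We show that the unmodified method converges without any restriction on the shapes of the elements, provided that the nodes are not too numerous. We assume a positive Lipschitz speed, a bounded Lipschitz domain, compatible boundary data, and a mesh fitted to the boundary. On every such planar triangulation with $M$ nodes and longest edge $h$, the maximum error is $O(hM^{1/3})$. It is also $O(\sqrt{Nh})$, where $N$ is the largest number of nodes in a ball of radius $h$. In every dimension the error is $O(\sqrt h)$ if $N$ is bounded, and $O(\sqrt R)$ if the meshed region is uniformly quasiconvex, where $R$ is the largest circumradius. A planar example with a polygonal speed profile attains the bounds in $M$, $N$, and $R$. It also shows that convergence can fail when $Mh^3$, $Nh$, and $R$ are small but do not tend to zero.

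**Key words.** ordered upwind methods, anisotropic optimal control, viscosity solution, degenerate meshes, error estimates

**AMS subject classifications.** 65N12, 65N15, 65N50, 49L25

## 1. Introduction.

This paper concerns the numerical solution of the boundary value problem

$$
\begin{aligned}
H(x,\nabla u):=\max_{|a|=1}\{-(\nabla u\cdot a)f(x,a)\}&=1, && x\in\Omega\subset\mathbb R^n,\\
u&=q, && x\in\partial\Omega,
\end{aligned}\tag{1}
$$

where the speed $f$ is Lipschitz and bounded away from zero. The Ordered Upwind Method of Sethian and Vladimirsky [16] computes an approximation $U$ on a simplicial mesh by accepting the nodes one at a time.

Let $h$ be the longest edge of the mesh, $h_{\min}$ the smallest simplex height, and $\eta=h/h_{\min}$. The main theorem of [16], Theorem 7.7, states that $U\to u$ uniformly if $h\to0$ and $\eta$ stays bounded. Shum, Morris, and Khajepour [17] obtained the rate $O(\sqrt h)$, again for bounded $\eta$, with a convex domain and convex speed profiles. This hypothesis excludes a sequence of meshes as soon as one of its elements becomes flat, or small compared with $h$.

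Other work addresses the choice of stencils [2, 13], related discretizations [5], first-order rates on grids under semiconcavity assumptions [1], and fast solvers for noncausal schemes [14]. We know of no convergence theorem for the OUM that is free of shape conditions. Degenerate meshes have been studied mainly for elliptic finite elements. There one has the maximum angle condition [3], the circumradius condition [9], their refinements [11], and divergence on the meshes of Schwarz [15].

We show that, for the OUM, counting nodes can replace the control of shapes. Let $M$ be the number of nodes, $N$ the largest number of nodes in a ball of radius $h$, and $R$ the largest circumradius. Suppose that $\Omega$ is a bounded Lipschitz domain, that $u$ attains its boundary values continuously, and that the mesh fits the boundary in the sense of section 2.3. We prove that, in the plane,

$$
\|U-u\|_\infty\le C\min\big\{hM^{1/3},\ \sqrt{Nh},\ \sqrt R\big\},\tag{2}
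$$

where the last entry also requires a quasiconvex meshed region. In particular, the method converges on all fitted triangulations with $M=o(h^{-3})$, while a uniform mesh has only about $h^{-2}$ nodes. The bound $C\sqrt R$, and the bound $C\sqrt h$ for bounded $N$, hold in every dimension. Since $R\le\eta h/2$ and $N\le C\eta^2$ in the plane, the case of bounded $\eta$ is included.

Interpolation on an edge acts as a random step to one of its endpoints, as in [12]. Across a flat triangle this step takes almost no travel time, so the scheme need not be locally consistent. However, the OUM uses only previously accepted values. We show that each node can then add only a small amount to the error, and only for a small fraction of the test functions in a suitable family.

Measuring a set of touching test functions is the idea behind the Alexandrov–Bakelman–Pucci estimate [8, Chapter 9], and our use of it with an ordering of the nodes is reminiscent of convex hull peeling [6]. We also use the quadratic penalization of Crandall and Lions [7] and the inward shift of Soner [18].

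Section 2 lists the assumptions, and section 3 recalls the algorithm and its basic properties. In section 4 we develop minimum principles for meshes with ordered nodes. The error bounds are proved in section 5. In section 6 we show that none of the three entries of (2) can be improved.

## 2. Optimal trajectories and meshes.

### 2.1. Statement of problem.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $q$ and $f$ be Lipschitz, with $0<f_1\le f\le f_2$, and put $\Upsilon=f_2/f_1$. We extend $f$ to all $x\in\mathbb R^n$, keeping these properties. The speed profiles $\{f(x,a)a:|a|=1\}$ need not be convex. Put

$$\ell(x,v)=\frac{|v|}{f(x,v/|v|)},\qquad \ell(x,0)=0 .$$

Then

$$\frac{|v|}{f_2}\le\ell(x,v)\le\frac{|v|}{f_1},\qquad -p\cdot v\le H(x,p)\,\ell(x,v),\qquad |\ell(x,v)-\ell(x',v)|\le C|x-x'||v|.\tag{3}$$

A trajectory solves $\gamma'=f(\gamma,a)a$ for a measurable unit vector $a(t)$ and stops at the first time $T$ at which it reaches $\partial\Omega$. The value function $u(x)$ is the infimum of $T+q(\gamma(T))$ over trajectories starting at $x$. It is a viscosity solution of the equation in (1) [4].

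We assume that $q$ is *compatible*: $u$ is continuous on $\overline\Omega$ and equals $q$ on $\partial\Omega$. This is assumed in [17], and it is needed for the uniform convergence asserted in [16].

### 2.2. Properties of the domain and of the value function.

We use two standard properties of bounded Lipschitz domains. The first follows by joining the vertical directions of the boundary charts with a partition of unity. The second follows from the exterior cone property and the boundedness of $\Omega$.

**(D1)** There are a smooth, compactly supported vector field $\nu$ and $\delta_0>0$ such that $B(x+\delta\nu(x),\delta)\subset\Omega$ for all $x\in\overline\Omega$ and $0<\delta\le\delta_0$.

**(D2)** For all $z\in\partial\Omega$ and $\delta>0$ there is a point $z'$ with $|z'-z|\le C\delta$ and $\operatorname{dist}(z',\Omega)\ge\delta$.

The value function is locally $1/f_1$-Lipschitz in $\Omega$, hence Lipschitz on $\overline\Omega$, and $H(x,\nabla u)\le1$ almost everywhere in $\Omega$. We extend $u$ to $\mathbb R^n$ with some Lipschitz constant $L$. If a trajectory from $z$ costs at most $u(z)+\varepsilon$, then the optimality principle gives

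$$u(z)\le t+u(\gamma(t))\le u(z)+\varepsilon,\qquad 0\le t\le T.\tag{4}$$

### 2.3. Admissible meshes.

A mesh is a finite conforming collection of $n$-simplices, with union $\Omega_h$ and node set $X$. A *face* may have any dimension. The nodes on $\partial\Omega_h$ are *boundary nodes*, and the others are *interior nodes*. The numbers $h,M,N,R$ are as in section 1, with closed balls in the definition of $N$.

Fix $\Lambda\ge1$. We always assume that the mesh is fitted to the domain:

**(F)** The boundary nodes lie on $\partial\Omega$, and the Hausdorff distance between $\Omega_h$ and $\overline\Omega$ is at most $\Lambda h$.

For the circumradius bound only, we also assume quasiconvexity:

**(Q)** Any two points $x,y\in\Omega_h$ are joined by a path in $\Omega_h$ of length at most $\Lambda|x-y|$.

Neither condition restricts the shapes of the elements. For a suitable $\Lambda$, both hold for every triangulation of a polyhedral Lipschitz domain. The letters $C,C_i$ denote constants depending only on $\Omega,f,q,\Lambda$, unless stated otherwise.

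## 3. The control-theoretic OUM.

### 3.1. The algorithm.

At each stage some nodes are *Accepted*. A face is accepted if all its vertices are, and $U$ is defined on it by linear interpolation. A node that is not Accepted but has an Accepted neighbor is *Considered*.

The front $AF$ consists of the accepted faces whose vertices are all adjacent to a common Considered node. The near front $NF(x)$ consists of the faces of $AF$ that come within distance $\Upsilon h$ of $x$. We identify a set of faces with its union.

1. Accept the boundary nodes, with $U=q$.
2. For each Considered node $x$, let $V(x)$ be the minimum of $U(y)+\ell(x,y-x)$ over all $y$ that have belonged to $NF(x)$ at some stage since $x$ became Considered.
3. Accept a Considered node $x$ with the least $V$, breaking ties arbitrarily, and put $U(x)=V(x)$.
4. If Considered nodes remain, return to step 2.

**Remark 3.1.** For $n=2$ this is the algorithm of [16, section 6]. Every face that enters $AF$ contains the newly accepted node, so the updates (32) and (33) of [16] maintain the minimum in step 2. The front in [16] contains only edges, but this makes no difference: by turning around a vertex of $AF$ from a Considered neighbor to an Accepted one, we find an edge of $AF$ containing that vertex. For $n\ge3$ we use the front as defined above, with faces of all dimensions.

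### 3.2. Properties of the numerical solution.

A point $y\in\Omega_h$ *precedes* an interior node $x$ if it lies on a face accepted before $x$. Let $AF_x$ be the front just before $x$ is accepted, and let $G_x$ be the set of points of $\Omega_h$ that do not precede $x$. The next lemma is essentially contained in [16, Lemmas 7.1–7.3]. We include the proof to show that it is independent of $\eta$.

**Lemma 3.2.** *Let $x$ be an interior node.*

(i) *$U(x)=U(y)+\ell(x,y-x)$ for some $y$ that precedes $x$ and satisfies $|y-x|\le(\Upsilon+1)h$.*

(ii) *$G_x$ is an open neighborhood of $x$, and $\partial G_x\subset AF_x$.*

(iii) *$U(x)\le U(y)+\ell(x,y-x)$ for all $y\in AF_x$.*

(iv) *$U\ge U(x)-h/f_1$ at all vertices of any simplex that meets $G_x$.*

*Moreover, $\min q\le U\le\max q+\operatorname{diam}(\Omega)/f_1$ on $\Omega_h$.*

*Proof.* Part (i) is immediate from step 2.

(ii) The accepted faces form a closed set that contains $\partial\Omega_h$ and does not contain $x$. A point of $\partial G_x$ lies on an accepted face of a simplex that meets $G_x$. That simplex has a Considered vertex, so the face belongs to $AF_x$.

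(iii) If $y\in AF_x$, then $y\in NF(z)$ for some Considered $z$ with $|y-z|\le h$. Therefore

$$U(x)=V(x)\le V(z)\le U(y)+h/f_1.\tag{5}$$

This proves (iii) when $|y-x|\ge\Upsilon h$. Otherwise $y\in NF(x)$, and (iii) follows from step 2.

(iv) When $x$ is selected, all tentative values and, by (5), all values on the front are at least $U(x)-h/f_1$. This remains true afterwards, because a new vertex of the front receives a tentative value, and a new tentative value exceeds a value on the front. Each vertex in question is on $AF_x$ or is not yet accepted, so (iv) follows.

Finally, (i) gives $U\ge\min q$ by induction. Fix a unit vector $e$, and apply (iii) at the first point of $AF_x$ on the ray from $x$ in direction $e$. This shows that $U(x)+e\cdot x/f_1$ is at most the largest value of the same expression at earlier nodes, and hence at boundary nodes. Since $\Omega_h$ lies in the convex hull of $\overline\Omega$, the upper bound follows. ∎

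## 4. Minimum principles on ordered meshes.

The results of this section hold for any ordering of the nodes in which the boundary nodes come first.

For $y\in\Omega_h$, write $y=\sum\zeta_ix_i$ in barycentric coordinates on the smallest face containing $y$. For a function $g$ on $\Omega_h$, put

$$\sigma(y)=\sum\zeta_i|x_i-y|^2\le h^2,\qquad \operatorname{dip}(g,y)=\Big(\min_i g(x_i)-g(y)\Big)_+ .$$

We call $g$ *$\mu$-semiconcave* if

$$\sum\zeta_ig(x_i)\le g(y)+\mu\sigma(y)\qquad\text{for all }y\in\Omega_h.\tag{6}$$

For example, $\varphi\pm U$ is $\mu$-semiconcave if $D^2\varphi\le2\mu I$. An interior node $x$ *descends at rate $\theta\ge0$* if some point $y$ preceding $x$ satisfies

$$g(y)+\theta|y-x|\le g(x).\tag{7}$$

### 4.1. How far can the minimum fall?

**Lemma 4.1.** *Let $Z$ be a set of interior nodes. Suppose that each $x\in Z$ is preceded by a point $y_x$ with $g(y_x)\le g(x)$. Then*

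$$\min_Xg\ \ge\ \min_{X\setminus Z}g-\sum_{x\in Z}\operatorname{dip}(g,y_x).$$

*Proof.* Start with $X\setminus Z$ and add the nodes of $Z$ in order. When $x$ is added, the vertices $x_i$ of the smallest face containing $y_x$ are already present. The minimum therefore falls by at most $(\min_ig(x_i)-g(x))_+\le\operatorname{dip}(g,y_x)$. ∎

### 4.2. Every node cannot be an average of earlier ones.

Fix $N_0$. A *balanced set* is a nonempty, totally ordered family of points in a Euclidean space, with repetitions allowed, that has two properties:

- each open unit ball contains at most $N_0$ of the points;
- each point is a convex combination of earlier points at distance at most $1$ from it.

We will take limits of ordered families with the first property, as follows. Number the points of each family by increasing distance from the origin. By a diagonal argument, we may assume that for each index the point either converges or is eventually absent from every bounded set, and that the order of any two convergent points is eventually constant. The convergent points form the limit, which again has the first property.

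A bounded region involves only boundedly many indices. Hence convex combinations of nearby points pass to the limit along subsequences. In particular, a limit of balanced sets containing the origin is balanced.

**Lemma 4.2.** *There is no balanced set in $\mathbb R^k$, for any $k\ge0$.*

*Proof.* For $k=0$ the family is finite, and its earliest point violates the second property. Suppose that $k\ge1$ and that a balanced set exists.

For large $j$, let $z_j$ be its earliest point in $\overline B(0,j)$. All earlier points lie outside this ball, and one of them is within distance $1$ of $z_j$. Thus $|z_j|\to\infty$, and every point $z_j+w$ not later than $z_j$ satisfies

$$2z_j\cdot w+|w|^2\ge0.$$

These vectors $w$ form a balanced set containing the origin. Pass to a limit along which $z_j/|z_j|\to e$. The limit is balanced, contains the origin, and lies in the half-space $\{e\cdot w\ge0\}$. A convex combination of its points that lies on $\{e\cdot w=0\}$ uses only points of this hyperplane. The points on the hyperplane therefore form a balanced set in dimension $k-1$, and induction completes the proof. ∎

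### 4.3. A minimum principle.

**Proposition 4.3.** *Define $\rho$ in one of the following ways:*

(a) *$\rho=2R$, if* (Q) *holds;*

(b) *$\rho=Nh$, if $n=2$;*

(c) *$\rho=h$, if $N\le N_0$.*

*There is a constant $K\ge1$, depending only on $\Lambda$ in* (a) *and on $n,N_0$ in* (c)*, and absolute in* (b)*, with the following property. Let $g$ be $\mu$-semiconcave, with $\mu>0$, and let $\theta=K\mu\rho$. If every node with $g<m$ is interior and descends at rate $\theta$, then*

$$\min_Xg\ge m-K\theta\rho .$$

*Proof.* Suppose that the conclusion fails, and let $x_*$ be the earliest node minimizing $g$ on $X$.

(a) On a simplex with circumcenter $c$ and circumradius $R'$, we have $\sigma(y)=R'^2-|y-c|^2$. Hence $\sigma$ is continuous, vanishes at the nodes, and satisfies $|\nabla\sigma|\le2R$ on each simplex. By (Q), $\sigma(y)\le\Lambda\rho|y-x_*|$. Take $K=\Lambda$. Then (6) and (7) at $x_*$ give $\sum\zeta_ig(x_i)\le g(x_*)$ with earlier nodes $x_i$. This contradicts the choice of $x_*$.

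(b) Put $r=K\rho=\theta/\mu\ge h$. For $|\xi|\le\theta/10$ define

$$g_\xi(x)=g(x)+\frac\theta2\Big(\sqrt{r^2+|x-x_*|^2}-r\Big)+\xi\cdot(x-x_*).$$

This function is $2\mu$-semiconcave, and $g_\xi-g$ is $\theta$-Lipschitz. Let $Z$ be the set of nodes in $B(x_*,r)$ with $g<m$. For $x\in Z$, the point $y_x$ in (7) does not depend on $\xi$, and $g_\xi(y_x)\le g_\xi(x)$.

Outside $B(x_*,r)$, the middle term of $g_\xi$ is at least $\theta|x-x_*|/5$. At the nodes of the ball that are not in $Z$, we have $g\ge m>g(x_*)+\theta r$. Thus $g_\xi\ge g(x_*)+\theta r/10$ on $X\setminus Z$, while $g_\xi(x_*)=g(x_*)$. Lemma 4.1 gives

$$\frac{\theta r}{10}\le\sum_{x\in Z}\operatorname{dip}(g_\xi,y_x).\tag{8}$$

By (6), each dip is at most $2\mu h^2$. If it is positive, then (6) also shows that one of the vertices $x_i$ associated with $y_x$ satisfies

$$0<g_\xi(x_i)-g_\xi(y_x)\le2\mu|x_i-y_x|^2 .$$

The middle expression is affine in $\xi$, with gradient $x_i-y_x$. So $\xi$ lies in one of at most two fixed strips of width at most $2\mu h$. These strips cover a fraction at most $C\mu h/\theta$ of the disk of admissible $\xi$.

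Since $\#Z\le CN(r/h)^2$, averaging (8) over $\xi$ yields

$$\frac{\theta r}{10}\le CN\frac{r^2}{h^2}\,\frac{\mu^2h^3}{\theta}=CNh\,\theta$$

with an absolute constant $C$. This is false for $K>10C$.

(c) If no $K$ works, there is a sequence of counterexamples with $K\to\infty$. After scaling and translating, they satisfy $h=\theta=1$, $\mu=1/K$, $x_*=0$, $g(0)=0$, and $m>1$.

Take a limit of the node sets as in section 4.2, arranging also that the value of $g$ at each convergent node has a limit in $[0,\infty]$. Keep the points at which this limit is zero. The origin is kept. At a node $x$ converging to a kept point, (6) and (7) eventually give

$$|y-x|+\sum\zeta_ig(x_i)\le g(x)+\mu\longrightarrow0 .$$

Here the $x_i$ are earlier than $x$, lie within distance $1$ of $y$, and have $g(x_i)\ge0$. Along a subsequence their indices are constant and their weights converge. Every $x_i$ with a positive limiting weight is kept. The kept points therefore form a balanced set, contrary to Lemma 4.2. ∎

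### 4.4. Averaging over translations.

**Lemma 4.4.** *Let $n=2$ and $h\le\varepsilon$. Suppose that $\varphi:\mathbb R^2\to\mathbb R$ satisfies $|D^2\varphi|\le C/\varepsilon$ and either is convex or satisfies $|D^3\varphi|\le C/\varepsilon^2$. Let $g_\xi=\varphi(\cdot-\xi)\pm U$. Then, for any fixed point $y$ on an edge,*

$$\frac1{\pi\varepsilon^2}\int_{|\xi|\le\varepsilon}\operatorname{dip}(g_\xi,y)\,d\xi\le C'\,\frac{h^3}{\varepsilon^2},$$

*where $C'$ depends only on $C$.*

*Proof.* Let the edge have length $\tau\le h$, and fix the component of $\xi$ normal to it. Since $U$ is affine on the edge, the restriction of $g_\xi$ to the edge is, up to an additive constant, the restriction of one function $G$ of a single variable to a window $[s,s+\tau]$. Here $-s$ is the tangential component of $\xi$, and $G''$ and $G'''$ are directional derivatives of $\varphi$. The dip is at most

$$\Delta(s)=\min\{G(s),G(s+\tau)\}-\min_{[s,s+\tau]}G .$$

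By Fubini's theorem, it suffices to show that $\int_{-\varepsilon}^{\varepsilon}\Delta\,ds\le C'\tau^3/\varepsilon$. If $\Delta(s)>0$, then the window contains a zero of $G'$, and

$$\Delta(s)\le\tau^2\sup_{[s,s+\tau]}|G''|.$$

If $G$ is convex, every window with $\Delta>0$ contains the whole set of minimizers of $G$, and this set is nonempty. The corresponding $s$ lie in an interval of length $\tau$, which proves the bound.

In the other case, choose a maximal $\tau$-separated set $t_1<\dots<t_p$ of zeros of $G'$ in $[-\varepsilon,2\varepsilon]$. Then $p\le4\varepsilon/\tau$. Every window with $\Delta>0$ comes within distance $\tau$ of some $t_i$. For each $i$ this confines $s$ to an interval of length $3\tau$, on which

$$\Delta\le\tau^2\big(|G''(t_i)|+2C\tau/\varepsilon^2\big).$$

By Rolle's theorem, $|G''(t_i)|\le C(t_i-t_{i-1})/\varepsilon^2$ for $i\ge2$. Hence $\sum_i|G''(t_i)|\le4C/\varepsilon$. Summing over $i$ gives the bound. ∎

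## 5. Proof of convergence.

**Theorem 5.1.** *Let $\Omega,f,q$ satisfy the assumptions of section 2.1, and let the mesh satisfy* (F). *Then the output of the OUM satisfies the following bounds.*

(a) *If* (Q) *holds, then $\max_{\Omega_h}|U-u|\le C\sqrt R$.*

(b) *If $n=2$, then $\max_{\Omega_h}|U-u|\le C\sqrt{Nh}$.*

(c) *If $N\le N_0$, then $\max_{\Omega_h}|U-u|\le C\sqrt h$.*

(d) *If $n=2$, then $\max_{\Omega_h}|U-u|\le C\,hM^{1/3}$.*

*The constant depends only on $\Omega,f,q,\Lambda$, and in* (c) *also on $N_0$.*

*Proof.* In cases (a)–(c), let $\rho$ and $K$ be as in Proposition 4.3, and put $\varepsilon=\sqrt\rho$. In case (d), put $\varepsilon=hM^{1/3}$. We must show that $|U-u|\le C\varepsilon$.

By Lemma 3.2, $|U-u|\le C$, so we may assume that $\varepsilon$ is smaller than any fixed constant. In cases (a)–(c) we have $h\le\varepsilon^2$. In case (d), assumption (F) gives $Mh^2\ge1/C$, so $h\le C\varepsilon^3\le\varepsilon^2$ as well. Since $u$ is Lipschitz, it suffices to estimate the error at the nodes.

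### 5.1. The lower bound on $U$.

Put $K_1=\Lambda+\Upsilon+3$ and $\Theta(x)=x+3K_1\varepsilon\,\nu(x)$. For small $\varepsilon$ this is a diffeomorphism, and by (D1) it maps the $K_1\varepsilon$-neighborhood of $\Omega$ into $\Omega$. Since $D\Theta=I+O(\varepsilon)$, we have $H(x,\nabla(u\circ\Theta))\le1+C\varepsilon$ almost everywhere in that neighborhood.

Let $\varphi_0$ be the convolution of $u\circ\Theta$ with a standard mollifier of radius $\varepsilon$. Then $|\varphi_0-u|\le C\varepsilon$ and $|D^j\varphi_0|\le C\varepsilon^{1-j}$ for $j=1,2,3$. Since $H$ is convex in $p$ and Lipschitz in $x$ for bounded $p$,

$$H(x,\nabla\varphi_0(x'))\le1+C\varepsilon\qquad\text{if }x\in\Omega_h\text{ and }|x'-x|\le(\Upsilon+2)\varepsilon .$$

Let $\mu=C/\varepsilon$ be a bound for $|D^2\varphi_0|$. Put $\theta=K\mu\rho=O(\varepsilon)$ in cases (a)–(c), and $\theta=0$ in case (d). For a suitable $\lambda=O(\varepsilon)$, the function $\varphi=(1-\lambda)\varphi_0$ satisfies $H(x,\nabla\varphi(x'))\le1-f_2\theta$ for the same pairs $x,x'$.

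For $|\xi|\le\varepsilon$ put $g_\xi=U-\varphi(\cdot-\xi)$. This function is $\mu$-semiconcave, and $g_\xi\ge-C\varepsilon$ at the boundary nodes. Let $x$ be an interior node, and let $y_x$ be given by Lemma 3.2(i). Integrating along the segment and using (3), we obtain

$$\varphi(x-\xi)-\varphi(y_x-\xi)\le(1-f_2\theta)\,\ell(x,y_x-x)\le U(x)-U(y_x)-\theta|y_x-x|.$$

Thus $x$ descends at rate $\theta$ for $g_\xi$, through a point that does not depend on $\xi$.

In cases (a)–(c), Proposition 4.3 gives $g_0\ge-C\varepsilon$ on $X$. In case (d), Lemma 4.4, applied to $-\varphi$, provides a $\xi$ with

$$\sum_{x\text{ interior}}\operatorname{dip}(g_\xi,y_x)\le CMh^3/\varepsilon^2=C\varepsilon ,$$

and Lemma 4.1 gives $g_\xi\ge-C\varepsilon$ on $X$. In all cases, $U\ge u-C\varepsilon$ on $X$.

### 5.2. The upper bound on $U$.

Let $E=\max_X(U-u)\ge0$, and put

$$r=\sqrt{\varepsilon(E+\varepsilon)},\qquad W(z)=\max_{x\in X}\Big\{U(x)-\frac{|x-z|^2}{2\varepsilon}\Big\}.$$

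Then $\varepsilon\le r\le C$. We will prove that $E\le Cr$, which implies $E\le C\varepsilon$. To do so, we follow $W$ along translates of a nearly optimal path.

**Step 1: a polygonal path.** By (F), there is a point $z_0\in\overline\Omega$ within $\Lambda h$ of a node at which $U-u=E$. Then

$$W(z_0+\xi)\ge u(z_0)+E-C\varepsilon\qquad\text{for }|\xi|\le\varepsilon.\tag{9}$$

Take a trajectory $\gamma$ from $z_0$ satisfying (4). Its duration $T$ is at most $C$, and is zero if $z_0\in\partial\Omega$. Divide $[0,T]$ into intervals of length $\varepsilon$, the last one possibly shorter. On such an interval $[s,s']$,

$$\gamma(s')-\gamma(s)=\int_s^{s'}f(\gamma(s),a(t))\,a(t)\,dt+O(\varepsilon^2).$$

By Carathéodory's theorem, the integral is a sum of at most $n+1$ vectors $w$ whose costs $\ell(\gamma(s),w)$ add up to $s'-s$. Adding one vector of length $O(\varepsilon^2)$, we get a polygon from $\gamma(s)$ to $\gamma(s')$.

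Join these polygons. By (D2), we can then continue from $\gamma(T)$ along a segment of length at most $Cr$ to a point at distance at least $(\Lambda+4)r$ from $\Omega$. Cut this segment into equal pieces of length at most $\varepsilon$, as few as possible.

We obtain vertices $z_0,\dots,z_J$ and nonzero sides $w_k=z_{k+1}-z_k$, with $J\le C/\varepsilon$ and $|w_k|\le C_1\varepsilon$. By (3) and (4),

$$u(z_k)+\sum_{j<k}\ell(z_j,w_j)\le u(z_0)+Cr\qquad\text{for all }k.\tag{10}$$

By (4) again, $t-s\le L|\gamma(t)-\gamma(s)|+\varepsilon$ for $s<t$. Consequently,

$$\text{any ball of radius }(C_1+3)r\text{ contains }z_k\text{ for at most }Cr/\varepsilon\text{ indices }k.\tag{11}$$

**Step 2: localization.** Put $C_0=L^2+L(C_1+1)$. Suppose that $|z'-z|\le(C_1+1)\varepsilon$ and that a node $x$ satisfies

$$U(x)-\frac{|x-z'|^2}{2\varepsilon}>u(z)+C_0\varepsilon.\tag{12}$$

Since $L|x-z'|\le|x-z'|^2/(4\varepsilon)+L^2\varepsilon$, it follows that $U(x)-u(x)>|x-z'|^2/(4\varepsilon)$. Hence $x$ is an interior node and $|x-z'|\le2r$.

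For $|\xi|\le\varepsilon$ define

$$A_k(\xi)=\max\{W(z_k+\xi),\ u(z_k)+C_0\varepsilon\}.$$

No node lies within $3r$ of $z_J$. So (12) cannot hold with $z=z_J$ and $z'=z_J+\xi$, and therefore

$$A_J(\xi)=u(z_J)+C_0\varepsilon.\tag{13}$$

**Step 3: one side of the polygon.** Now put $\mu=1/(2\varepsilon)$. Let $\theta=K\mu\rho=O(\varepsilon)$ in cases (a)–(c), and $\theta=0$ in case (d). By (3), we can choose $C_2$ so that $c_k=\ell(z_k,w_k)+C_2r|w_k|$ satisfies

$$\ell(x,w_k)+\theta|w_k|\le c_k\qquad\text{if }|x-z_k|\le(C_1+3)r.\tag{14}$$

Define

$$\Phi_k(x)=\min_{0\le t\le1}\Big\{\frac{|x-z_k-tw_k|^2}{2\varepsilon}-c_kt\Big\}.$$

The expression in braces is jointly convex in $(x,t)$, and $\Phi_k-|x|^2/(2\varepsilon)$ is a minimum of affine functions. Thus $\Phi_k$ is convex and $D^2\Phi_k\le I/\varepsilon$.

Fix $k$ and $\xi$, and put

$$g=\Phi_k(\cdot-\xi)-U,\qquad \beta=\frac h{f_1}+\frac{h^2}{2\varepsilon},\qquad m=-A_{k+1}(\xi)-c_k-\beta .$$

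The function $g$ is $\mu$-semiconcave. Taking $t=0$ shows that $\min_Xg\le-W(z_k+\xi)$.

For an interior node $x$, let $y_{x,k}$ be the first point of $AF_x$ on the ray from $x$ in direction $w_k$. It exists by Lemma 3.2(ii), and it does not depend on $\xi$.

*Claim. Every node $x$ with $g(x)<m$ is interior, lies within $(C_1+3)r$ of $z_k$, and descends at rate $\theta$ through $y_{x,k}$.*

To prove this, let $t$ attain the minimum in $\Phi_k(x-\xi)$, and put $z'=z_k+\xi+tw_k$. Since $c_kt\le c_k$, the inequality $g(x)<m$ gives

$$U(x)-\frac{|x-z'|^2}{2\varepsilon}>A_{k+1}(\xi)+\beta.\tag{15}$$

Step 2, with $z=z_{k+1}$, yields the first two assertions.

Let $y'=x+(1-t)w_k$, and suppose that the segment $[x,y']$ does not meet $AF_x$. Then $y'\in G_x$. Write $y'=\sum\zeta_ix_i$ in a simplex. Since $y'-z_{k+1}-\xi=x-z'$,

$$\sum\zeta_i|x_i-z_{k+1}-\xi|^2=|x-z'|^2+\sigma(y')\le|x-z'|^2+h^2 .$$

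Lemma 3.2(iv) now gives $W(z_{k+1}+\xi)\ge U(x)-|x-z'|^2/(2\varepsilon)-\beta$. This contradicts (15).

Hence $y_{x,k}=x+sw_k$ with $0<s\le1-t$. Using the parameter $t+s$ in the definition of $\Phi_k$, and then Lemma 3.2(iii), we get

$$\Phi_k(y_{x,k}-\xi)\le\Phi_k(x-\xi)-c_ks,\qquad U(x)\le U(y_{x,k})+s\,\ell(x,w_k).$$

Together with (14), these inequalities give (7). The claim is proved.

Apply Proposition 4.3 in cases (a)–(c). In case (d), apply Lemma 4.1 with $Z=\{x\in X:g(x)<m\}$. The result is

$$W(z_k+\xi)\le A_{k+1}(\xi)+c_k+\beta+D_k(\xi).\tag{16}$$

Here $D_k=K\theta\rho\le C\varepsilon^3$ in cases (a)–(c), while in case (d)

$$D_k(\xi)=\sum_{\substack{x\text{ interior}\\|x-z_k|\le(C_1+3)r}}\operatorname{dip}\big(\Phi_k(\cdot-\xi)-U,\ y_{x,k}\big).$$

**Step 4: summation.** In cases (a)–(c), $\sum_kD_k\le C\varepsilon^2$. In case (d), Lemma 4.4 and (11) show that the average of $\sum_kD_k(\xi)$ over $|\xi|\le\varepsilon$ is at most

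$$C\,M\,\frac r\varepsilon\,\frac{h^3}{\varepsilon^2}=Cr .$$

In all cases we can therefore fix a $\xi$ with $\sum_kD_k(\xi)\le Cr$.

Iterate (16) up to the first index $k\ge1$ at which $A_k(\xi)=u(z_k)+C_0\varepsilon$. Such an index exists by (13). Since $J\beta\le Ch/\varepsilon\le C\varepsilon$ and $\sum|w_j|\le C$, inequality (10) gives

$$W(z_0+\xi)\le u(z_k)+C_0\varepsilon+\sum_{j<k}\big(c_j+\beta+D_j(\xi)\big)\le u(z_0)+Cr .$$

Comparison with (9) yields $E\le Cr$, which completes the proof. ∎

## 6. Meshes that attain the bounds.

Consider the planar problem

$$\Omega=\{|x_1|<1,\ |x_1|<x_2<2\},\qquad f(x,a)=\frac1{|a_1|+|a_2|},\qquad q=x_2-|x_1|.\tag{17}$$

The travel time of a path is its $\ell^1$-length. The function $x_2-|x_1|$ is $1$-Lipschitz in the $\ell^1$-norm and decreases at unit rate under downward motion. It is therefore the value function $u$, and the data are compatible.

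The meshes below are curved versions of the Schwarz meshes used in [3, 15]. On them the front acquires a curvature term, much as in the game of Kohn and Serfaty [10].

**Theorem 6.1.** *Let $0<b\le1/2$ and $0<d\le b^2$, with $1/(2d)$ and $b/(2d)$ integers. There is a triangulation of $\overline\Omega$ with*

$$2d\le h\le Cd,\qquad R\le Cb^2,\qquad Nh\le Cb^2,\qquad Mh^3\le C(b^3+d),$$

*on which the OUM for* (17) *satisfies $\max_X(u-U)\ge3b/32$, however ties are broken. The constant $C$ is absolute.*

*Proof.* Put $\kappa=d^2/b^2\le d$ and $J=1/\kappa$. Then $J$ is an even integer. For $s\in d\mathbb Z\cap[-b,b]$, let $v_j(s)$ be the expected absolute value, after $j$ steps, of a symmetric random walk with steps $\pm d$ that starts at $s$ and stops at $\pm b$. Thus $v_0(s)=|s|$, $v_j(\pm b)=b$, and

$$v_{j+1}(s)=\tfrac12\big(v_j(s-d)+v_j(s+d)\big)\qquad\text{for }|s|<b.\tag{18}$$

We have $|s|\le v_j(s)\le b$ and $0\le v_{j+1}(s)-v_j(s)\le d$. Induction using (18) also gives $|v_j(s+2d)-v_j(s)|\le2d$.

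*The mesh.* For $0\le j\le J$, $|s|\le b$, and $s/d\equiv j\pmod2$, introduce the nodes

$$P_j(s)=\big(s,\ j\kappa+v_j(s)\big).$$

The nodes $P_0(s)$ lie on $\partial\Omega$. Form all triangles of the following three types whose vertices are defined:

1. $P_j(s-d),\ P_j(s+d),\ P_{j+1}(s)$;
2. $P_{j+1}(s-d),\ P_{j+1}(s+d),\ P_j(s)$;
3. $P_j(\pm b),\ P_{j+2}(\pm b),\ P_{j+1}(\pm(b-d))$.

In type 1, the third vertex lies exactly $\kappa$ above the midpoint of the first two, by (18). In type 2, it lies below that midpoint by $\kappa+v_{j+2}(s)-v_j(s)$, which is between $\kappa$ and $3d$. Type 3 closes the two vertical sides. These triangles therefore form a conforming triangulation of the region between the layers $0$ and $J$.

All their sides have length at most $Cd$, and their areas are at least $d\kappa$. So their circumradii are at most $Cd^2/\kappa=Cb^2$.

The rest of $\overline\Omega$ is meshed along the lines $x_1\in2d\mathbb Z$. On each such line, take the part in $\overline\Omega$ that lies above layer $J$ if $|x_1|\le b$, and the whole part in $\overline\Omega$ otherwise. Cut it into $1/d$ equal pieces, whose lengths then lie in $[d/2,2d]$. Triangulate the remaining strips between consecutive lines by merging the nodes on their two sides in order of height.

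Each new triangle has a vertical side, an opposite vertex at horizontal distance $2d$, and diameter at most $Cd$. Its circumradius is thus at most $Cd\le Cb^2$.

Nodes on a common vertical line are at least $\kappa/2$ apart, so $N\le Cd/\kappa=Cb^2/d$. Also $M\le C(Jb/d+d^{-2})=C(b^3d^{-3}+d^{-2})$. This proves the stated bounds on the mesh.

*The numerical solution.* We show by induction on the order of acceptance that $U(P_j(s))\le j\kappa$. This holds for $j=0$. Suppose that $P_j(s)$, with $j\ge1$, is about to be accepted. Among the nodes $P_i(s')$ not yet accepted, choose one with the least $i$. Then $1\le i\le j$, and this node is Considered.

If $|s'|<b$, its near front contains the edge joining the nodes $P_{i-1}(s'\pm d)$, whose midpoint lies $\kappa$ below it. If $|s'|=b$, its near front contains $P_{i-2}(s')$, which lies $2\kappa$ below it. In both cases its tentative value is at most $i\kappa$. By step 3 of the algorithm, $U(P_j(s))\le i\kappa\le j\kappa$.

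Since $u(P_J(0))=1+v_J(0)$ and $U(P_J(0))\le1$, the error at this node is at least $v_J(0)$. Let $S$ be a sum of $J$ independent random signs. Then $\mathbb ES^2=J$ and $\mathbb ES^4\le3J^2$, so the Paley–Zygmund inequality gives $\mathbb P(|S|\ge\sqrt J/2)\ge3/16$. As $d\sqrt J=b$,

$$v_J(0)\ge\mathbb E\min\{d|S|,b\}\ge\frac{3b}{32}.\qquad∎$$

**Remark 6.2 (Sharpness of the rates).** On these meshes the error is at least a constant times $\sqrt R$ and at least a constant times $\sqrt{Nh}$. When $d\le b^3$, it is also at least a constant times $hM^{1/3}$. Thus the bounds in (2) are attained, up to constants, throughout the ranges

$$h\lesssim R\lesssim1,\qquad 1\lesssim N\lesssim h^{-1},\qquad h^{-2}\lesssim M\lesssim h^{-3}.$$

In particular, the worst-case error on planar meshes with $O(h^{-2})$ nodes has exact order $h^{1/3}$.

**Remark 6.3 (Failure of convergence).** Fix $b$ and let $d\to0$. Then $h\to0$, but $U$ does not converge uniformly to $u$. By choosing $b$ small, we can keep $R$, $Nh$, and $Mh^3$ eventually below any prescribed positive number. So the hypothesis on $\eta$ in [16, Theorem 7.7] cannot simply be omitted.

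## 7. Conclusions.

Under the assumptions of section 2, the planar OUM converges if $Mh^3\to0$, if $Nh\to0$, or, given (Q), if $R\to0$. The rates are given by (2). None of these conditions can be relaxed to a small fixed bound.

These are worst-case statements. An individual sequence of meshes may give convergence without satisfying any of the conditions, and we have proved sharpness only with the polygonal speed profile in (17). In dimensions $n\ge3$ a bound on $N$ still replaces all shape conditions, but our compactness argument does not determine how fast $N$ may grow.
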